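# Coefficient splitting and the strength of Glover's linearization for 0-1 quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glover's linearization of a pure 0-1 quadratic program in $n$ variables uses $n$ continuous variables. Its relaxation value depends on how each coefficient is split between $x_ix_j$ and $x_jx_i$, and we ask how strong the best splitting is. Under arbitrary linear constraints, some splitting reaches the bound of the standard linearization. If all constraints other than $\mathbf 0\le x\le\mathbf 1$ are equations, some splitting attains the level-1 RLT bound, for which the general construction of Adams, Forrester and Glover uses $2n$ continuous variables. Both splittings can be found in polynomial time. No other polytope with binary vertices has the latter property for all objectives once two free binary variables are adjoined. Under the single inequality $x_1+x_2\le1$, that construction can require $2n-6$ continuous variables, and the best improvement of a splitting over the standard bound is NP-hard to approximate within $n^{1-\varepsilon}$.

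*Keywords:* 0-1 quadratic program; Linearization; Roof duality; RLT

## 1. Introduction

Linear representations of a 0-1 quadratic program are usually judged by their size and by the bound that their continuous relaxation provides. The standard linearization [7] spends a variable on every product. The level-1 reformulation-linearization technique (RLT) [3,12] tightens it by multiplying the constraints by the variables and their complements. The method of Glover [6] uses only one continuous variable per binary variable, and is generally regarded as paying for this economy with a weak bound.

Glover's method, however, describes a family of formulations. The coefficient of a product can be charged to $x_ix_j$, to $x_jx_i$, or partly to each, and the relaxation changes with this *splitting*. Triangular and symmetric splittings are the customary choices; see [5] for a computational study of variants of the method.

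Adams, Forrester and Glover [2] obtain the level-1 RLT bound in a concise formulation by combining a splitting with a second device. They introduce products with the complements $1-x_j$, which doubles the numbers of continuous variables and linearizing constraints. A related construction appears in [4]. In [2, Section 4.1], complements are shown to be unnecessary for a pure 0-1 program whose constraints $Ax=b$, $x\ge\mathbf 0$ imply $x\le\mathbf 1$. This covers set partitioning, but not general cardinality constraints or graph bisection. It leaves open when complements are really needed, and what the best splitting achieves without them.

We show that, for pure 0-1 programs, a splitting always reaches the standard bound, and that it attains the RLT bound under any system of equations. The argument of [2] starts from an arbitrary optimal dual solution and draws its bound from one of Glover's two lower inequalities. Ours selects multipliers of minimum weighted norm and uses both inequalities.

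We then show that equations mark the limit of this result. Among polytopes with binary vertices, with two free variables adjoined, splitting suffices for all objectives precisely when the polytope is an affine section of the cube. A single inequality can force almost all of the complemented products of [2]. It also makes the best splitting NP-hard to find, although the best member of the larger family in [2] comes from a linear program.

The work closest to our positive results is that of Hansen and Meyer [9]. For the unconstrained problem they already reach the standard bound with as many variables and constraints as Glover's method, and we claim no saving in size there. We give a self-contained proof of the form needed here, in which the formulation is Glover's own, the splitting preserves signs, and at most $n$ coefficients are divided. Punnen and Kaur [11] retain the standard bound with $2n$ aggregated constraints, but keep a variable for every product.

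All of our results concern the relaxation before branching. Such a bound can always be imposed by appending an objective cut. The question here is what Glover's inequalities deliver by themselves.

## 2. Mathematical background

We consider the pure 0-1 program

$$
\text{QP: minimize } f(x)=l(x)+\sum_{i<j}q_{ij}x_ix_j\quad\text{subject to } x\in X\equiv\{x\in S: x\text{ binary}\},
$$

where $l$ is affine and

$$
S=\{x\in[0,1]^n: Ax=b,\ Dx\ge e\}.
$$

We write $q_{ji}=q_{ij}$ and $a^+=\max\{a,0\}$. We assume that $X\neq\emptyset$ and, as in [2], that each $x_j$ takes both values 0 and 1 on $S$. Statements about running time refer to rational data.

### 2.1. Glover's method

A *splitting* is a real matrix $C$ with zero diagonal and $C_{ij}+C_{ji}=q_{ij}$ for $i\ne j$. It is *proper* if $C_{ij}=\beta_{ij}q_{ij}$ with $\beta_{ij}\ge0$ and $\beta_{ij}+\beta_{ji}=1$. It *divides* $q_{ij}$ if both $C_{ij}$ and $C_{ji}$ are nonzero. With $g_j(x)=\sum_iC_{ij}x_i$ we have $f=l+\sum_jg_jx_j$.

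For $\delta\in\{0,1\}$, let $L_j^\delta$ and $U_j^\delta$ be the minimum and maximum of $g_j$ over $S\cap\{x_j=\delta\}$. Glover's formulation, with these conditional bounds from [2], is

$$
\text{G}(C)\text{: minimize } l(x)+\sum_jz_j\quad\text{subject to } x\in X\text{ and, for all } j,
$$

$$
L_j^1x_j\le z_j\le U_j^1x_j,\tag{1}
$$

$$
g_j(x)-U_j^0(1-x_j)\le z_j\le g_j(x)-L_j^0(1-x_j).\tag{2}
$$

Let $v(C)$ be its value when $X$ is relaxed to $S$. Our subject is

$$
v^{\rm SPL}=\sup_C v(C).
$$

The righthand inequalities are not needed to solve QP. Without them, a change of variables leaves $n$ nonnegative variables and $n$ new structural constraints [1,2].

When $S=\operatorname{conv}X$, the righthand inequalities do not affect $v(C)$ either. Indeed, any $x\in S$ is then a convex combination of points of $X$, and the same combination of the values $g_jx_j$ satisfies (1) and (2). Hence the larger of the two lower bounds on $z_j$ is a feasible value of $z_j$.

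The weakest version of the method replaces (1) and (2) by

$$
z_j\ge L_jx_j,\qquad z_j\ge g_j(x)-U_j(1-x_j),\tag{3}
$$

where $L_j=\sum_i\min\{C_{ij},0\}$ and $U_j=\sum_iC_{ij}^+$. Its relaxation value, denoted $v_0(C)$, is at most $v(C)$.

The construction of [2] starts from a more general *rewrite*

$$
f=l'+\sum_j\big(g_jx_j+h_j(1-x_j)\big),
$$

where $l'$ is affine and $g_j,h_j$ are linear forms not involving $x_j$. Every nonzero product receives a continuous variable and inequalities (1) and (2), with the roles of $x_j$ and $1-x_j$ exchanged for $h_j$. We call $x_j$ *doubled* if both $g_j$ and $h_j$ are nonzero. A splitting doubles no variable.

### 2.2. The standard linearization and the RLT

Let $w$ be a symmetric matrix of variables with $w_{jj}=x_j$, and let $w^j$ be its $j$th column. The standard bound $v^{\rm STD}$ is the minimum of $l(x)+\sum_{i<j}q_{ij}w_{ij}$ subject to $x\in S$ and

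$$
\max\{0,x_i+x_j-1\}\le w_{ij}\le\min\{x_i,x_j\}\qquad\forall\, i<j.\tag{4}
$$

Appending $Aw^j=bx_j$ for all $j$ gives a bound $v^{\rm EQ}$. Appending also $Dw^j\ge ex_j$ and $D(x-w^j)\ge e(1-x_j)$ gives the level-1 RLT bound $v^{\rm RLT}$. Thus

$$
v^{\rm STD}\le v^{\rm EQ}\le v^{\rm RLT},
$$

and the last two coincide when the system $Dx\ge e$ is absent.

The RLT constraints say that $w^j\in x_jS$ and $x-w^j\in(1-x_j)S$, so $v^{\rm RLT}$ does not depend on how $S$ is described. They also make $z_j=g_j(w^j)$ feasible to (1) and (2), with the same objective value. Hence $v(C)\le v^{\rm RLT}$ for every splitting, a case of [2, Theorem 1]. By [2, Theorem 3], some rewrite attains $v^{\rm RLT}$.

## 3. Obtaining strength from a splitting

This section shows that some splitting has $v(C)\ge v^{\rm EQ}$. We first treat the standard bound and then bring in the equations.

It is convenient to center the variables by $\xi=2x-\mathbf 1$. Throughout the section, only pairs with $q_{ij}\neq0$ are considered. For each such ordered pair, put

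$$
\omega_{ij}=\tfrac14|q_{ij}|,\qquad \sigma_{ij}=\operatorname{sign}q_{ij},\qquad d_{ij}(\xi)=\xi_j+\sigma_{ij}\xi_i,\qquad m_{ij}=\tfrac14q_{ij}(\xi_i+\xi_j+1)-\omega_{ij}.
$$

Then $m_{ji}=m_{ij}$ and $d_{ji}=\sigma_{ij}d_{ij}$. Checking the two signs of $q_{ij}$ gives

$$
m_{ij}-\omega_{ij}d_{ij}=\min\{q_{ij},0\}\,x_j,\qquad m_{ij}+\omega_{ij}d_{ij}=q_{ij}x_i-q_{ij}^+(1-x_j).\tag{5}
$$

These are the two lower bounds that (4) places on $q_{ij}w_{ij}$.

For a vector $\varphi=(\varphi_{ij})_{i<j}$ with entries in $[-1,1]$, define

$$
\Phi_\varphi(\xi)=\sum_{i<j}\omega_{ij}\varphi_{ij}d_{ij}(\xi),\qquad \rho_\varphi=l+\sum_{i<j}m_{ij}+\Phi_\varphi .
$$

The affine functions $\rho_\varphi$ are the *roofs* of Hammer, Hansen and Simeone [8], written for minimization. By (5) and the minimax theorem,

$$
v^{\rm STD}=\min_{x\in S}\Big[l+\sum_{i<j}\big(m_{ij}+\omega_{ij}|d_{ij}|\big)\Big]=\max_\varphi\,\min_{x\in S}\rho_\varphi(x).\tag{6}
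$$

A roof has one multiplier per product, whereas (3) offers only one per variable. The following lemma shows that the freedom to split makes up the difference. Its first step is the familiar description of a minimum-norm flow by node potentials.

**Lemma 1.** *For every $\varphi$ with entries in $[-1,1]$, there are $\tau\in[-1,1]^n$ and $\beta_{ij}\ge0$ with $\beta_{ij}+\beta_{ji}=1$ such that, as linear forms in $\xi$,*

$$
\Phi_\varphi=\sum_j\tau_j\sum_i\beta_{ij}\omega_{ij}d_{ij}.\tag{7}
$$

*They can be chosen so that $0<\beta_{ij}<1$ for at most $n$ pairs $i<j$.*

**Proof.** Let $\psi$ minimize $\frac12\sum_{i<j}\omega_{ij}\psi_{ij}^2$ subject to $-1\le\psi_{ij}\le1$ and $\Phi_\psi=\Phi_\varphi$. The last condition consists of $n$ linear equations, and $\varphi$ is feasible. Since this is a convex program with linear constraints, there are multipliers $\mu\in\mathbb R^n$ for which $\psi$ minimizes

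$$
\sum_{i<j}\omega_{ij}\Big(\tfrac12\psi_{ij}^2-\psi_{ij}d_{ij}(\mu)\Big)
$$

subject to the bounds alone. Therefore

$$
\psi_{ij}=\kappa(\mu_j+\sigma_{ij}\mu_i),\qquad\text{where }\kappa(a)=\max\{-1,\min\{1,a\}\}.
$$

Set $\tau_j=\kappa(2\mu_j)$. The number $\mu_j+\sigma_{ij}\mu_i$ is the midpoint of $2\mu_j$ and $2\sigma_{ij}\mu_i$. As $\kappa$ is odd and nondecreasing, $\psi_{ij}$ lies between $\tau_j$ and $\sigma_{ij}\tau_i$. Write it as a convex combination

$$
\psi_{ij}=\beta_{ij}\tau_j+\beta_{ji}\sigma_{ij}\tau_i.
$$

Then $\psi_{ij}d_{ij}=\tau_j\beta_{ij}d_{ij}+\tau_i\beta_{ji}d_{ji}$. Multiplying by $\omega_{ij}$ and summing over $i<j$ gives (7).

Finally, fix $\tau$. Condition (7) is then a system of $n$ linear equations in the variables $\beta_{ij}\in[0,1]$, $i<j$. A vertex of its solution set has at most $n$ fractional coordinates. □

The lemma lets us write every roof as a surrogate of Glover's inequalities.

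**Theorem 1.** *For every roof $\rho_\varphi$, there are a proper splitting $C$ dividing at most $n$ coefficients and a vector $\theta\in[0,1]^n$ such that*

$$
\rho_\varphi=l+\sum_j\Big[\theta_jL_jx_j+(1-\theta_j)\big(g_j-U_j(1-x_j)\big)\Big].\tag{8}
$$

*Consequently, for every instance of QP, the maximum of $v_0(C)$ over proper splittings equals $v^{\rm STD}$. A maximizer dividing at most $n$ coefficients can be found in polynomial time.*

**Proof.** Take $\tau$ and $\beta$ from Lemma 1, and put $C_{ij}=\beta_{ij}q_{ij}$ and $\theta_j=(1-\tau_j)/2$. Multiplying (5) by $\beta_{ij}$ and summing over $i$ gives

$$
L_jx_j=\sum_i\beta_{ij}(m_{ij}-\omega_{ij}d_{ij}),\qquad g_j-U_j(1-x_j)=\sum_i\beta_{ij}(m_{ij}+\omega_{ij}d_{ij}).\tag{9}
$$

The $j$th bracket in (8) is therefore $\sum_i\beta_{ij}m_{ij}+\tau_j\sum_i\beta_{ij}\omega_{ij}d_{ij}$. Summing over $j$ and applying (7) proves (8).

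By (8), every solution of (3) has $l(x)+\sum_jz_j\ge\rho_\varphi(x)$. Choosing $\varphi$ optimal in (6) gives $v_0(C)\ge v^{\rm STD}$.

Conversely, (9) holds for every proper splitting. It shows that $z_j=\sum_i\beta_{ij}(m_{ij}+\omega_{ij}|d_{ij}|)$ satisfies (3), so $v_0(C)\le v^{\rm STD}$ by (6).

The vector $\psi$ solves a convex quadratic program, which takes polynomial time [10]. The vectors $\varphi$, $\mu$ and $\beta$ are obtained by linear programming. □

The customary splittings do not suffice, even when the variables may be reordered.

**Example 3.1.** Let $S=[0,1]^4$, so that $v(C)=v_0(C)$, and let

$$
f=4\sum_{i<j}x_ix_j-9x_1-7x_2-5x_3-3x_4.
$$

Here $l+\sum_{i<j} m_{ij}=-12-\frac32\xi_1-\frac12\xi_2+\frac12\xi_3+\frac32\xi_4$. The multipliers $\mu=(1,\frac12,-\frac12,-1)$ give the constant roof $-12$, the vector $\tau=(1,1,-1,-1)$, and the splitting

$$
g_1=4x_2+3x_3+2x_4,\quad g_2=2x_3+x_4,\quad g_3=x_1+2x_2+4x_4,\quad g_4=2x_1+3x_2.
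$$

Adding $z_1\ge g_1-9(1-x_1)$, $z_2\ge g_2-3(1-x_2)$, $z_3\ge0$ and $z_4\ge0$ proves the bound $-12=f(1,1,0,0)$.

The symmetric splitting permits the value $-13$ at $x=(1,\frac12,\frac12,0)$.

Suppose that a triangular splitting, in some order of the variables, had value $-12$. By duality and (9), the right side of (8) would for some $\theta$ be a roof $\rho_\varphi\ge-12$ on $S$. This roof equals $-12$ at the center of the cube and so is constant. The sums of the $\varphi_{ij}$ at the four indices are then $\frac32,\frac12,-\frac12,-\frac32$, which forces $\varphi_{12}=1$ and $\varphi_{34}=-1$. But in a triangular splitting one index receives all three of its products. Its three multipliers are equal and hence sum to $\pm3$, a contradiction.

We can now prove the main positive result.

**Theorem 2.** *For every instance of QP, a splitting $C$ with $v(C)\ge v^{\rm EQ}$ can be found in polynomial time. Only the lefthand inequalities of (1) and (2) are needed for this bound. In particular, if $S=\{x\in[0,1]^n:Ax=b\}$, then $v(C)=v^{\rm SPL}=v^{\rm RLT}$.*

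**Proof.** In the program defining $v^{\rm EQ}$, dualize the equations $Aw^j=bx_j$ with optimal multipliers. For each $j$, these multipliers combine the rows of $Ax=b$ into an equation

$$
\sum_i\Pi_{ij}x_i=\pi_j
$$

that holds on $S$. The Lagrangian subproblem is the standard linearization, over $S$, of the function $\tilde f$ with

$$
\tilde q_{ij}=q_{ij}-\Pi_{ij}-\Pi_{ji},\qquad \tilde l=l+\sum_j(\pi_j-\Pi_{jj})x_j.
$$

By linear programming duality, its value is $v^{\rm EQ}$. Theorem 1 gives a splitting $\tilde C$ of $\tilde f$, with data $\tilde g_j,\tilde L_j,\tilde U_j$ in (3), such that $v_0(\tilde C)=v^{\rm EQ}$.

Define a splitting of $f$ by $C_{ij}=\tilde C_{ij}+\Pi_{ij}$ for $i\ne j$. On $S$ we have $g_j=\tilde g_j+\pi_j-\Pi_{jj}x_j$, and hence

$$
L_j^1\ge\tilde L_j+\pi_j-\Pi_{jj},\qquad U_j^0\le\tilde U_j+\pi_j.\tag{10}
$$

Let $x\in S$ and $z$ satisfy the lefthand inequalities of (1) and (2), and put $\tilde z_j=z_j-(\pi_j-\Pi_{jj})x_j$. By (10),

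$$
\tilde z_j\ge\tilde L_jx_j,\qquad \tilde z_j\ge\tilde g_j(x)-\tilde U_j(1-x_j).
$$

Thus $l(x)+\sum_jz_j=\tilde l(x)+\sum_j\tilde z_j\ge v^{\rm EQ}$. The last assertion follows from $v^{\rm EQ}=v^{\rm RLT}\ge v(C)$. □

Three consequences deserve mention. First, every equality-constrained instance of QP has a Glover formulation of RLT strength with $n$ nonnegative variables and $n$ new structural constraints. Both counts are half those of the general construction in [2].

Second, the proof works unchanged with the right sides of (10) in place of $L_j^1$ and $U_j^0$. No bounding programs need be solved, and this version does not require each variable to take both binary values on $S$.

Third, conditional bounds can be traded for diagonal entries. For large $\gamma$, the minimum and maximum of $g_j-\gamma x_j$ over all of $S$ are $L_j^1-\gamma$ and $U_j^0$. On binary points, $g_jx_j=(g_j-\gamma x_j)x_j+\gamma x_j$. If the new product is represented by $z_j-\gamma x_j$, then Glover's lower inequalities with unconditional bounds become the lefthand inequalities of (1) and (2). So the method as stated in [6] attains the bound of Theorem 2 when it is given a suitable matrix.

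## 4. Handling inequality restrictions

Theorem 2 omits the RLT products of the inequalities $Dx\ge e$. We show that no splitting can recover these in general, and then describe a remedy.

### 4.1. Programs that require complements

Let $s$ be an affine function that is nonnegative on $S$, and suppose that $X_0=\{x\in X:s(x)=0\}$ is nonempty. Given a graph $H$ on $\{1,\dots,k\}$, adjoin binary variables $t_1,\dots,t_k$ and consider

$$
\text{QP}(H)\text{: minimize } f_H=s(x)\sum_{j=1}^k(1-t_j)+k\sum_{ij\in E(H)}t_it_j
$$

over the binary points of $S\times[0,1]^k$. The RLT constraints make the linearization of every term nonnegative, and $f_H$ vanishes on $X_0\times\{\mathbf 0\}$. Hence $v^{\rm RLT}$ and the optimal value are both 0.

The two sums in $f_H$ compete for the product belonging to $t_j$. The first calls for the factor $1-t_j$, and the second for the factor $t_j$. The next theorem makes this conflict exact.

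**Theorem 3.** *Suppose that $s$ is positive at some point of $X$ and that every $x_i$ takes both binary values on $X_0$. Let $T\subseteq\{1,\dots,k\}$, and consider the rewrites of $f_H$ that double no $t_j$ with $j\notin T$. If $T$ is a vertex cover of $H$, one of them has relaxation value $0$. Otherwise, the supremum of their relaxation values is negative.*

**Proof.** Let $T$ be a vertex cover. For every $t_j$, take $h_j$ to be the linear part of $s$, and charge each edge term to an endpoint in $T$. The lefthand inequalities of type (1) then bound the representation of each $s(1-t_j)$, and of each group of edge terms, below by 0.

Now suppose that an edge, say $\{1,2\}$, misses $T$, and that a sequence of admissible rewrites has relaxation values tending to 0.

Consider one of them, with value $v$. By duality, its objective minus $v$ is a nonnegative combination of the slacks of the linearizing inequalities, plus an affine function $r$ that is nonnegative on $S\times[0,1]^k$. Replace each continuous variable by the product it represents. For a product $gu$, where $u$ is one of the binary variables, the four slacks become

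$$
u(g-L^1),\quad u(U^1-g),\quad(1-u)(U^0-g),\quad(1-u)(g-L^0).
$$

A product $h(1-u)$ gives analogous expressions. Collecting terms, we obtain

$$
f_H-v=r+\sum_u\big(u\,a_u^1+(1-u)\,a_u^0\big),\tag{11}
$$

where $a_u^1$ and $a_u^0$ are affine and do not involve $u$. The terms $r$, $ua_u^1$ and $(1-u)a_u^0$ are nonnegative at all feasible binary points. If $u$ is not doubled, then $a_u^1$ and $a_u^0$ lie in the span of 1 and a single linear form, so $1,a_u^1,a_u^0$ are linearly dependent.

Set $t_3=\dots=t_k=0$. The terms belonging to these variables become affine, and we absorb them into $r$. Regard (11) as an identity on the finite set $X\times\{0,1\}^2$, with $a_u^\delta$ restricted to the points having $u=\delta$. Its terms are nonnegative with bounded sum, so they converge along a subsequence. Restrictions of affine functions to a finite set form a closed subspace, and linear dependence is preserved in the limit. We may therefore assume that (11) holds on this set with $v=0$, and that $1,a_u^1,a_u^0$ are dependent as functions on $X\times\{0,1\}$ for $u=t_1,t_2$.

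The left side is now $s(x)(k-t_1-t_2)+kt_1t_2$. It vanishes on

$$
Z=X_0\times\{(0,0),(1,0),(0,1)\},
$$

so every term on the right vanishes there too. For any $i$ and $\delta$, some $x\in X_0$ has $x_i=\delta$. At this $x$, the function $a_{x_i}^\delta$ vanishes for three affinely independent values of $(t_1,t_2)$, so it does not depend on $t$. The same holds for $r$.

Similarly, $a_{t_1}^0$ vanishes on $X_0$ for both values of $t_2$, while $a_{t_1}^1$ vanishes on $X_0$ for $t_2=0$. Thus

$$
a_{t_1}^0=p^0(x),\qquad a_{t_1}^1=p^1(x)+\lambda_1t_2,
$$

where $p^0$ and $p^1$ are nonnegative on $X$ and zero on $X_0$. The functions belonging to $t_2$ have the same form, with a coefficient $\lambda_2$ on $t_1$.

Comparing the coefficients of $t_1$ in (11) gives $p^0=p^1+s$. Hence $p^0$ is not constant on $X$. The dependence of $1,a_{t_1}^1,a_{t_1}^0$ then places $a_{t_1}^1$ in the span of 1 and $p^0$, so $\lambda_1=0$. By symmetry $\lambda_2=0$. But comparing the coefficients of $t_1t_2$ gives $\lambda_1+\lambda_2=k$, a contradiction. □

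For polytopes with binary vertices, Theorems 2 and 3 combine into a characterization.

**Theorem 4.** *Let $S=\operatorname{conv}X$, with no variable constant on $S$. The following are equivalent.*

1. *$S$ is the intersection of $[0,1]^n$ with an affine subspace.*
2. *For every $k\ge0$ and every quadratic objective over $S\times[0,1]^k$, some splitting attains $v^{\rm RLT}$.*
3. *For every quadratic objective over $S\times[0,1]^2$, we have $v^{\rm SPL}=v^{\rm RLT}$.*

**Proof.** Theorem 2 shows that 1 implies 2, and 2 clearly implies 3.

Suppose that 1 fails. A polytope is cut out of its affine hull by its facet inequalities, so some facet of $S$ is not defined by a bound. Since no variable is constant on $S$, this facet lies in no hyperplane $x_i=0$ or $x_i=1$. Let $s\ge0$ define it. Its vertices form $X_0$, and so every $x_i$ takes both values on $X_0$. Theorem 3, with $H$ a single edge and $T=\emptyset$, gives $v^{\rm SPL}<0=v^{\rm RLT}$. □

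**Example 4.1.** Let $S=\{x\in[0,1]^2:x_1+x_2\le1\}$ and $s=1-x_1-x_2$, and let $H$ be complete. Problem QP$(H)$ has $n=k+2$ variables and one structural constraint. By Theorem 3, every rewrite of RLT strength doubles at least $k-1$ variables, and so uses at least $2n-6$ continuous variables. The count $2n$ in [2] is therefore best possible for that construction, up to an additive constant.

### 4.2. Binary slack variables

The obstruction disappears if the inequalities are converted into equations using binary slacks. When there are few inequalities with moderate coefficients, this costs far fewer variables than complementing.

**Corollary 1.** *Suppose that $D$ and $e$ are integral. Let $R_r$ be the maximum of $D_rx-e_r$ over $[0,1]^n$, and let $K=\sum_r\lceil\log_2(R_r+1)\rceil$. After $K$ binary slack variables are introduced, QP has a Glover formulation with $n+K$ continuous variables whose relaxation value is at least $v^{\rm RLT}$.*

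**Proof.** Replace row $r$ by $D_rx-e_r=\sum_{p\ge0}2^py_{rp}$, using $\lceil\log_2(R_r+1)\rceil$ binary variables $y_{rp}$. The new program is equivalent to QP.

In its RLT relaxation, (4) makes the linearizations of $y_{rp}x_j$ and $y_{rp}(1-x_j)$ nonnegative. The products of the new equations with $x_j$ and $1-x_j$ therefore imply the RLT products of the old inequalities. Hence the new RLT bound is at least the old one. Now apply Theorem 2 with the constants in (10). □

Example 4.1 needs one slack variable, and hence $n+1$ continuous variables. For the 100-variable knapsack instances of [2], the slack is at most 5000 after the constraint is doubled to make it integral. Thirteen additional binary variables then reduce the number of continuous variables from 200 to 113.

## 5. Computational complexity

Theorem 2 finds a best splitting in polynomial time when all structural constraints are equations. With one inequality, the value of a best splitting encodes the size $\operatorname{vc}(H)$ of a minimum vertex cover.

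We use the theorem of Zuckerman [13] that, for every $\varepsilon>0$, it is NP-hard to approximate the stability number $k-\operatorname{vc}(H)$ of a $k$-vertex graph within the factor $k^{1-\varepsilon}$.

**Theorem 5.** *Let $S=\{x\in[0,1]^2:x_1+x_2\le1\}$ and $s=1-x_1-x_2$. For every graph $H$ on $k\geq 1$ vertices, Problem QP$(H)$ has $v^{\rm STD}=-k/2$, $v^{\rm RLT}=0$, and*

$$
-\frac{\operatorname{vc}(H)}2\ \le\ v^{\rm SPL}\ \le\ -\frac{k}{k+1}\cdot\frac{\operatorname{vc}(H)}2.\tag{12}
$$

*Consequently, for every $\varepsilon>0$, it is NP-hard to approximate $v^{\rm SPL}-v^{\rm STD}$ within $n^{1-\varepsilon}$ for programs in $n$ variables whose only structural constraint is $x_1+x_2\le1$.*

**Proof.** The value of $v^{\rm RLT}$ was noted in Section 4.1. We have

$$
f_H=ks-\sum_jt_j+\sum_jt_j(x_1+x_2)+k\sum_{ij\in E(H)}t_it_j.
$$

Averaging the two lower bounds in (4) shows that the linearization of $t_j(x_1+x_2)$ is at least $t_j-(1+s)/2$. The objective of the standard linearization is thus at least $k(s-1)/2\ge-k/2$. Equality holds when all variables equal $\frac12$ and all off-diagonal entries of $w$ are 0.

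To prove the lower bound in (12), let $T$ be a vertex cover. Charge each edge term to an endpoint in $T$. For $a=1,2$, charge $t_jx_a$ to $x_a$ if $j\in T$, and to $t_j$ otherwise. Then (1) and (2) give

$$
z_{t_j}\ge0\ \ (j\in T),\qquad z_{t_j}\ge t_j-s\ \ (j\notin T),\qquad z_{x_a}\ge\tfrac12\Big(\sum_{j\in T}t_j-|T|(1-x_a)\Big).
$$

The last inequality is the average of the two lower bounds on $z_{x_a}$. Summing shows that the objective is at least $|T|(s-1)/2\ge-|T|/2$.

To prove the upper bound, take any splitting and put $\eta=k/(2k+2)$, so that $1-2\eta=2\eta/k$. Consider the point $x_1=x_2=\frac12$, $t_1=\dots=t_k=\eta$, and set each $z$ equal to the larger of its two lower bounds. This is feasible by Section 2.1, since $S\times[0,1]^k$ has binary vertices.

Let $p_{aj}$ be the coefficient of $x_a$ in $g_{t_j}$, and let $p_j=\max\{0,p_{1j},p_{2j}\}$. Let $P_j$ be the sum of the positive coefficients of the $t$ variables in $g_{t_j}$. The two parts of each edge coefficient sum to $k$, so

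$$
T=\{j:P_j\ge k/2\}
$$

is a vertex cover.

For the variable $t_j$, we have $L^1\le0$ and $U^0=p_j+P_j$, and $g_{t_j}\le p_j+\eta P_j$ at our point. Therefore $z_{t_j}\le\eta\,(p_j-2P_j/k)^+$, and so

$$
z_{t_j}\le\eta(p_j-1)^+\ \ (j\in T),\qquad z_{t_j}\le\eta+\eta(p_j-1)^+\ \ (j\notin T).\tag{13}
$$

For the variable $x_a$, we have $g_{x_a}=\sum_j(1-p_{aj})t_j+\gamma_a x_{3-a}$ for some $\gamma_a$. Put

$$
N_a=\sum_j(p_{aj}-1)^+,\qquad M_a=\sum_j(1-p_{aj})^+.
$$

Then $L^1=-N_a$ and $U^0=M_a+\gamma_a^+$. The two lower bounds on $z_{x_a}$ are

$$
-\tfrac12N_a\qquad\text{and}\qquad \eta(M_a-N_a)+\tfrac12\gamma_a-\tfrac12(M_a+\gamma_a^+).
$$

Both are at most $-\eta N_a$, since $\eta<\frac12$. Hence

$$
z_{x_1}+z_{x_2}\le-\eta(N_1+N_2)\le-\eta\sum_j(p_j-1)^+.\tag{14}
$$

The affine part of $f_H$ equals $-k\eta$ at our point. Adding (13) and (14) shows that the objective is at most $-\eta|T|\le-\eta\operatorname{vc}(H)$. This proves (12).

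Finally, let $\alpha=k-\operatorname{vc}(H)\ge1$ be the stability number of $H$. By (12),

$$
\frac\alpha2\le v^{\rm SPL}-v^{\rm STD}<\frac{\alpha+1}2\le\alpha.
$$

Since $n=k+2$, an approximation within $n^{1-\varepsilon}$ would approximate $\alpha$ within $2(k+2)^{1-\varepsilon}$. This is at most $k^{1-\varepsilon/2}$ for large $k$, and [13] applies. □

When $H$ is complete, the RLT improves on the standard bound by $k/2$, while no splitting improves on it by as much as 1. Under inequality constraints, then, splitting cannot guarantee any fixed positive fraction of the RLT's improvement.

## 6. Conclusions

For pure 0-1 quadratic programs, the weakness of Glover's bound relative to the standard bound comes entirely from the way the objective is written. A suitable splitting removes it, and under equality constraints a splitting also yields the full level-1 RLT bound. The key step is to choose roof multipliers of minimum weighted norm, which places the multiplier of each product between two numbers attached to its factors.

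Inequalities behave differently. Among polytopes with binary vertices, with two free variables adjoined, only affine sections of the cube allow the complemented products of [2] to be dropped for every objective. One inequality can force nearly all of these products, and it makes the best splitting hard to find. With integral constraint data, binary slack variables offer a way around the obstruction.

We have not characterized the polytopes with fractional vertices for which splitting suffices. The positive results also do not cover products with continuous variables, because Lemma 1 charges part of a coefficient to each factor. Finally, a stronger root bound need not shorten an enumeration, as the experiments in [9] indicate. How these splittings perform within branch-and-bound remains to be tested.
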